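# Which problems can a polynomial flow solve? Principal, minor and interior components

Claude

*Autonomous unpublished manuscript*

## Abstract

A polynomial flow is a differential equation whose right-hand side is polynomial in both the state and the data. It is said to solve a problem if, for generic data, every trajectory converges, almost every limit is a solution, and every solution is exponentially stable. This paper proves that a semialgebraic problem with finitely many solutions in $\mathbb{R}^m$, $m\ge2$, is solved by a polynomial flow on $\mathbb{R}^m$ if and only if its solutions are generically described by polynomial equations and at most $m$ simultaneous strict inequalities. Consequently, a prescribed list of unit eigenvectors of a symmetric matrix, taken with all signs, can be extracted if and only if the omitted indices are consecutive or no two of them are adjacent. For $p$ eigenvectors of a matrix of order $n\ge 2p+2$, this leaves only principal components, minor components and mixtures of the two, even among real analytic flows. One auxiliary variable removes the obstruction. Gradient flows of polynomial cost functions solve strictly fewer problems than polynomial flows.

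*Keywords:* Polynomial flow; Principal components; Minor components; Basic semialgebraic set; Routh–Hurwitz criterion

## 1. Introduction

Many problems of linear algebra can be solved by a differential equation whose coefficients depend on the data and whose trajectories converge to the answer [6,8,16]. For a positive definite matrix $C\in\mathbb{R}^{n\times n}$ and a suitable diagonal matrix $N$, the Oja–Brockett flow

$$\dot X=CXN-XNX^{\mathrm T}CX,\qquad X\in\mathbb{R}^{n\times p},\tag{1}$$

finds the principal components of $C$, that is, the eigenvectors of its $p$ largest eigenvalues [21]. Manton, Helmke and Mareels [12] showed that, for sufficiently large $\mu$, the flow

$$\dot X=-CXN+\mu X(N-X^{\mathrm T}X)\tag{2}$$

finds the minor components of a generic symmetric matrix, and finds the principal components if the sign of $C$ is changed. They required the right-hand side to be polynomial, and observed that under this restriction minor component flows had been the more difficult ones to discover.

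Their observation raises a general question. Which problems admit a polynomial flow at all? In particular, could a flow of the same kind find the second eigenvector, or any other prescribed list of eigenvectors?

This paper answers both questions for flows which, for generic data, converge to a solution from almost every initial point and make every solution exponentially stable. Theorem 8 states that a semialgebraic problem with finitely many solutions in $\mathbb{R}^m$, $m\ge2$, admits such a polynomial flow on $\mathbb{R}^m$ if and only if its solution set for generic data $c$ has the form

$$\{x:\ h(x,c)=0,\ g_1(x,c)>0,\ \dots,\ g_m(x,c)>0\}\tag{3}$$

with $h,g_1,\dots,g_m$ polynomial. Necessity follows at once from the Routh–Hurwitz criterion. The substance of the theorem is that this local condition is the only obstruction to a global flow. The result is one of existence, and no bound on degree or running time is claimed.

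Theorem 12 applies the criterion to unit eigenvectors, taken with all signs. They can be extracted precisely when the indices of the omitted eigenvalues are consecutive or pairwise non-adjacent. Thus there is a polynomial flow for the second eigenvector of a $3\times3$ matrix, and one for the second and fourth eigenvectors of a $5\times5$ matrix. There is none, of any degree, for the second eigenvector of a $4\times4$ matrix. If $n\ge2p+2$, the two purposes served by (2), and their mixtures, exhaust the possibilities. The obstruction persists for real analytic flows and for the normalisation used in (2). It disappears if the limit may store one suitable extra number.

The closest earlier result appears to be that of Hemery and Fages [9], who identified the functions stabilised by polynomial systems as the algebraic functions. There, one branch is made to attract a region around it, and other attractors are allowed. Polynomial differential equations can also simulate general computations when auxiliary variables and prescribed initial conditions are available [5]. Neither setting requires the correct branch to be found from almost every initial point.

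That requirement is central to the theory of generally convergent iterations. McMullen [13] ruled out complex rational iterations of this kind for the roots of polynomials of degree at least four, whereas Shub and Smale [20] constructed iterations using complex conjugation. In those works any root is acceptable, while the issue here is selection among the roots. Studies of eigenvector flows, such as [10,18,21], analyse particular equations. For example, every eigenvector is a local minimum of the cost function in [18].

Sets of the form (3) are called basic, and have been studied extensively in real algebraic geometry [3,4]. The sign argument of Section 4 is an elementary instance of Bröcker's fan obstruction [3].

Section 2 constructs a multivalued cost function and analyses its gradient flow. Section 3 derives the characterisation from it. Section 4 treats eigenvectors and invariant subspaces. Section 5 shows what cannot be done with ordinary cost functions, and Section 6 gives concluding remarks.

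## 2. A multivalued cost function

This section constructs a flow which selects, from finitely many points on a circle, those satisfying $m$ given inequalities. The data are held fixed until Section 3.

### 2.1. Motivation

A polynomial vector field vanishing at the wanted solutions also vanishes at their algebraic conjugates. These unwanted equilibria must be made unstable, and a trajectory leaving one of them must find a wanted solution without being told where to look.

To achieve this, all candidates are placed on a circle, and the state is driven around it by a cost which drops by a fixed amount on each turn. Such a cost is multivalued, as in Novikov's version of Morse theory [15]. Near each candidate there is an inner valley, which contains the candidate, and an outer valley, which bypasses it. Between candidates the motion is slowed, so that the state returns close enough to the circle to be captured by the next acceptable candidate.

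### 2.2. Definition and standing assumptions

Let $m\ge2$. For $x\in\mathbb{R}^m$ with $(x_1,x_2)\ne0$, put

$$x_1=r\cos\theta,\quad x_2=r\sin\theta,\quad y=(r^2-r^{-2},x_3,\dots,x_m),\quad u=\|y\|^2,\tag{4}$$

where $r>0$. Then $(\theta,y)$ are analytic coordinates, with $\theta$ taken modulo $2\pi$, and the unit circle is $y=0$. The analysis is carried out on the covering space $\mathbb{R}\times\mathbb{R}^{m-1}$.

Let $\chi,g_1,\dots,g_m$ be real polynomials in two variables. Write $\chi(\theta)$ for $\chi(\cos\theta,\sin\theta)$, and similarly for $g_i$. A prime denotes differentiation with respect to $\theta$. A zero $a$ of $\chi(\theta)$ is *accepted* if $g_i(a)>0$ for all $i$. Two assumptions are in force throughout the section.

- A1. The zeros of $\chi(\theta)$ are simple, and no $g_i$ vanishes at any of them.
- A2. At least one zero is accepted.

For a parameter $M\ge1$, define the periodic functions

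$$w=M\chi^2-g_m\chi\chi',\qquad \Gamma=\chi^2(\chi'^2-\chi^2),\qquad E=\chi'^2(\chi'^2+\chi\chi'-4\chi\chi'').$$

Direct calculation gives

$$\Gamma=\Gamma'=0,\quad E=E'=\chi'^4,\quad w'=-g_m\chi'^2\qquad\text{where }\chi=0,\tag{5}$$

$$\Gamma=-\chi^4,\quad E=0,\quad w=M\chi^2\qquad\text{where }\chi'=0.\tag{6}$$

Put $\nu=2r/(1+r^2)$ and

$$G(\theta,y)=\tfrac12\sum_{i=1}^{m-1}g_i(\nu\cos\theta,\nu\sin\theta)\,y_i^2 .$$

The factor $\nu$ serves to make $G$ a rational function of $x$. The cost function is

$$F(\theta,y)=-\int_0^\theta w-\tfrac12\Gamma u-\tfrac14Eu^2+\tfrac16u^3+M^{-3}G .\tag{7}$$

Write

$$D=-\partial_\theta F=w+\tfrac12\Gamma'u+\tfrac14E'u^2-M^{-3}\partial_\theta G .\tag{8}$$

For a second parameter $\eta>0$, consider the flow

$$\dot\theta=(\eta^2+\chi'^2)D,\qquad \dot y=-\nabla_yF .\tag{9}$$

This is the negative gradient flow of $F$ for an analytic Riemannian metric.

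**Lemma 1.** *There are constants $B>0$ and $U\ge1$, independent of $M$ and $\eta$, such that along* (9)

$$\dot u\le-2u\,(u^2-Eu-\Gamma-BM^{-3}),\tag{10}$$

*and $\dot u\le-u$ whenever $u\ge U$.*

**Proof.** With $\varrho=\log r$, one has $y_1=2\sinh2\varrho$ and $\nu=1/\cosh\varrho$. Hence $\nu$ is an even analytic function of $y_1$ with $\nu(0)=1$, and both $\nu$ and $y_1\,d\nu/dy_1$ are bounded. Let $\mathcal R=y\cdot\nabla_y$. It follows that $|\mathcal RG|\le Bu$ for some $B$. Since

$$\dot u=-2\mathcal RF=-2(u^3-Eu^2-\Gamma u+M^{-3}\mathcal RG),\tag{11}$$

inequality (10) holds. The last assertion follows because $E$ and $\Gamma$ are bounded. □

### 2.3. Critical points

**Proposition 2** (*Critical points*). *For all sufficiently large $M$, the points $(a,0)$ with $a$ accepted are critical points of $F$ with positive definite Hessian, and the Hessian at every other critical point has a negative eigenvalue.*

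**Proof.** By Lemma 1, all critical points satisfy $u\le U$. The estimates below are uniform on this set as $M\to\infty$.

Consider first $y=0$. The critical points are the zeros of $w$, and the Hessian is

$$\operatorname{diag}\{-w',\ M^{-3}g_1-\Gamma,\ \dots,\ M^{-3}g_{m-1}-\Gamma\}.\tag{12}$$

At a zero of $\chi$, its entries have the signs of $g_m,g_1,\dots,g_{m-1}$, by (5). Together with A1, this proves the assertion at such points.

Any other zero $b$ of $w$ satisfies $\chi(b)=g_m(b)\chi'(b)/M$, so it is within $O(M^{-1})$ of a zero of $\chi$. By A1, $|g_m(b)|$ and $|\chi'(b)|$ are bounded away from zero. Thus $\Gamma(b)$ is at least a positive constant times $M^{-2}$, and the second entry of (12) is negative.

Now consider a critical point with $y\ne0$. Since $D=0$, (8) gives $M\chi^2=O(1)$. Hence $\theta$ is within $O(M^{-1/2})$ of a zero of $\chi$. By (5), there is a constant $\kappa>0$ such that

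$$E\ge\kappa,\qquad E'\ge\kappa,\qquad \Gamma'=O(M^{-1/2}).$$

Because $\mathcal RF=0$ at the point, the second derivative of $F$ in the direction $(0,y)$ equals $(\mathcal R^2-2\mathcal R)F$. This operator annihilates quadratic forms in $y$. Since $\nu$ is even, $G$ is a quadratic form plus terms of order at least four. Therefore

$$(\mathcal R^2-2\mathcal R)F=2u^2\bigl(2u-E+O(M^{-3})\bigr).$$

If the Hessian had no negative eigenvalue, this would force $u\ge\kappa/3$. Completing the square gives $w\ge-(g_m\chi')^2/(4M)$. Then (8) would yield $D\ge\kappa^3/36-O(M^{-1/2})>0$, a contradiction. □

### 2.4. Bounded trajectories

It remains to prevent trajectories from circling for ever. The necessary estimates are collected in a form which can later be made uniform in the data. Observe that neither $D$ nor the expression (11) for $\dot u$ involves $\eta$.

**Definition 3** (*Trapping constant*). A number $\rho\in(0,1)$ is a trapping constant for $M$ if there exist $U\in[1,1/\rho]$ and angles $\theta_0<\theta_1<\theta_2<\theta_3<\theta_0+2\pi$, with $\chi'(\theta_0)=0$, such that the following hold.

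- T1. If $u\ge U$ then $\dot u\le-u$. If $u\le U$ then $|\chi''|\le1/\rho$, $|D|\le1/\rho$ and $\dot u\le u/\rho$.
- T2. If $\theta\in[\theta_0,\theta_1]$ and $u\le U$, then $D>0$ and $\dot u\le-\rho u$.
- T3. If $\theta\in[\theta_1,\theta_2]$ and $u\le\rho$, then $\chi'^2D\ge\rho$.
- T4. If $\theta\in[\theta_2,\theta_3]$ and $u\le\rho$, then $\dot u\le-\rho u$. If moreover $\theta=\theta_3$, then $D<0$.

Any smaller positive number is then a trapping constant too.

**Lemma 4.** *Every sufficiently large $M$ has a trapping constant.*

**Proof.** Take $U$ from Lemma 1. Then T1 holds for small $\rho$ by compactness.

Let $a$ be an accepted zero, and let $\theta_0$ be the largest zero of $\chi'$ below $a$. Since $\chi$ is strictly monotone on $[\theta_0,a]$, it does not vanish on $[\theta_0,a)$, and $\chi\chi'<0$ on $(\theta_0,a)$. For large $M$ it follows that $w>0$ on $[\theta_0,a)$. Indeed, both terms of $w$ are positive on a fixed interval to the left of $a$, and $M\chi^2$ dominates on the remainder.

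By (6), at $\theta=\theta_0$ both $D$ and the bracket in (10) are positive for $u\le U$, once $M$ is large. Fix such an $M$. Then T2 holds for some $\theta_1\in(\theta_0,a)$ and all small $\rho$.

By (11),

$$\dot u=-2\sum_{i=1}^{m-1}(M^{-3}g_i(\theta)-\Gamma(\theta))y_i^2+O(u^2).$$

Also $\Gamma(a)=0$, $g_i(a)>0$, $w(a)=0$ and $w'(a)<0$. Hence T4 holds for $\theta_2<a<\theta_3$ close to $a$ and all small $\rho$. Finally, $\chi'^2w$ is positive on $[\theta_1,\theta_2]$ and $D=w+O(u)$, which gives T3 for small $\rho$. □

Throughout the paper, a *sink* is an equilibrium at which all eigenvalues of the Jacobian have negative real part. Equivalently, it is an exponentially stable equilibrium.

Two standard facts are used next. A bounded trajectory of an analytic gradient flow converges to a critical point [11]. For a smooth flow, the initial points which converge to equilibria having an eigenvalue with positive real part form a null set. The second fact follows from the centre-stable manifold theorem [19] and does not require the equilibria to be isolated; compare [17].

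**Proposition 5** (*Convergence*). *Let $M$ satisfy the conclusion of Proposition 2 and have a trapping constant $\rho$. If $0<\eta\le\rho^5/15$, then every trajectory of* (9) *converges. The points $(a,0)$ with $a$ accepted are sinks, and almost every trajectory converges to one of them.*

**Proof.** By T1 and periodicity in $\theta$, each trajectory exists for all $t\ge0$ and eventually satisfies $u\le U$. From then on, T2 prevents $\theta$ from crossing any value $\theta_0+2\pi k$ downwards. So either the trajectory is bounded, or it reaches one of these values. In the latter case assume $k=0$.

By T1 and T3, $|\chi'(\theta_1)|\ge\rho$, and hence $\theta_1-\theta_0\ge\rho^2\ge\rho\eta$. On $[\theta_0,\theta_0+\rho\eta]$, T1 gives $|\chi'|\le\eta$ and $\dot\theta\le2\eta^2/\rho$. Crossing this interval therefore takes time at least $\rho^2/(2\eta)$. By T2, the trajectory arrives at $\theta_1$ with

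$$u\le\rho^{-1}\exp\Bigl(-\frac{\rho^3}{2\eta}\Bigr)\le\rho^{-1}\exp\Bigl(-\frac{15}{2\rho^2}\Bigr)<\rho\exp\Bigl(-\frac{2\pi}{\rho^2}\Bigr).$$

The last step uses $15/2-2\pi>1$ and $\rho^{-2}<\exp(\rho^{-2})$.

While $u\le\rho$ and $\theta\in[\theta_1,\theta_2]$, T3 gives $\dot\theta\ge\rho$. This stage lasts at most $2\pi/\rho$, during which $u$ grows by a factor of at most $\exp(2\pi/\rho^2)$, by T1. Thus $u$ stays below $\rho$, and the trajectory enters the set $\{\theta_2\le\theta\le\theta_3,\ u\le\rho\}$. By T3 and T4 it never leaves this set.

All trajectories are therefore bounded, and so they converge. At a critical point, the Jacobian of (9) is a negative definite matrix times the Hessian of $F$. Its eigenvalues are real, with signs opposite to those of the Hessian. The remaining assertions follow from Proposition 2. □

## 3. The polynomial flow

A *problem* is a semialgebraic set $S\subset\mathbb{R}^m\times\mathbb{R}^d$ whose fibres $S_c=\{x:(x,c)\in S\}$ are finite. The elements of $S_c$ are the solutions for the data $c$. The class $\mathscr C=\{c:S_c\neq\emptyset\}$ is assumed to have non-empty interior. A statement holds *for generic $c$* if it holds for all $c\in\mathscr C$ outside the zero set of some non-zero polynomial.

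The next definition is modelled on [12, Definition 9]. It adds exponential stability, which the flow (2) possesses by [12, Proposition 5].

**Definition 6** (*Solving a problem*). The flow $\dot x=f(x,c)$ on $\mathbb{R}^m$ solves $S$ if, for generic $c$,

1. every trajectory exists for all $t\ge0$ and converges;
2. for Lebesgue almost every initial point, the limit belongs to $S_c$;
3. every point of $S_c$ is a sink.

The flow is *polynomial* if $f$ is polynomial in $(x,c)$.

**Definition 7** (*Basic problem*). The problem $S$ is $s$-basic if there are polynomials $h,g_1,\dots,g_s$ in $(x,c)$ such that, for generic $c$,

$$S_c=\{x:\ h(x,c)=0,\ g_1(x,c)>0,\dots,g_s(x,c)>0\}.$$

Several equations may be used, since they can be combined into a sum of squares. Coefficients may be taken in the field $K=\mathbb{R}(c)$ of rational functions of the data, since denominators can be cleared by multiplying by their squares.

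**Theorem 8** (*Characterisation*). *Let $m\ge2$. A problem $S\subset\mathbb{R}^m\times\mathbb{R}^d$ is solved by a polynomial flow on $\mathbb{R}^m$ if and only if it is $m$-basic.*

The proof needs two lemmas. The first is proved in Appendix A.

**Lemma 9** (*Normal form*). *Let $S$ be $m$-basic, with $m\ge2$. There are a polynomial change of the variable $x$ with polynomial inverse, and polynomials $\chi,g_1,\dots,g_m$ in two variables, all with coefficients in $K$, such that the following hold. The polynomials $\chi$ and $g_m$ are homogeneous of even degree. For generic $c$,* A1 *and* A2 *hold, and in the new variables*

$$S_c=\{(\cos a,\sin a,0,\dots,0):\ a\text{ is an accepted zero}\}.$$

**Lemma 10.** *If $\phi$ is a real semialgebraic function defined for generic $c$, there is $\psi\in K$ with $|\phi(c)|<\psi(c)$ for generic $c$.*

**Proof.** The graph of $\phi$ has dimension $d$, so $\sum_{j=0}^ka_j(c)\phi(c)^j=0$ for some polynomials $a_j$ with $a_k\neq0$ and $k\ge1$. By Cauchy's bound on the roots of a polynomial, $\psi=2+\sum_{j<k}(a_j/a_k)^2$ suffices. □

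**Proof of Theorem 8.** Suppose the polynomial flow $f$ solves $S$. Every sink attracts an open set, so for generic $c$ the set $S_c$ is exactly the set of sinks. By the Routh–Hurwitz criterion [7], an equilibrium is a sink if and only if the $m$ Hurwitz determinants of the characteristic polynomial of $\partial f/\partial x$ are positive. These determinants are polynomials in $(x,c)$, so $S$ is $m$-basic.

Conversely, let $S$ be $m$-basic and apply Lemma 9. The parameters in (9) must first be chosen as rational functions of $c$.

Since $\chi$ and $g_m$ are homogeneous of even degree, $\chi(\theta)$ and $g_m(\theta)$ are polynomials in $x$ divided by powers of $r^2=x_1^2+x_2^2$. Moreover,

$$\nu(\cos\theta,\sin\theta)=\frac{2(x_1,x_2)}{1+r^2},\qquad \partial_\theta=x_1\partial_{x_2}-x_2\partial_{x_1},\qquad \partial_{y_1}=\frac{r^2(x_1\partial_{x_1}+x_2\partial_{x_2})}{2(1+r^4)}.\tag{13}$$

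Thus all derivatives of $F$ are rational in $(x,c,M)$, although $F$ itself is multivalued.

Call $M\ge1$ *good* for $c$ if it satisfies the conclusion of Proposition 2 and has a trapping constant. When angles are represented by points of the unit circle and intervals by arcs, both that conclusion and Definition 3 are first-order statements over the real numbers. By the Tarski–Seidenberg theorem [4], the function

$$M_0(c)=\inf\{M_1\ge1:\ \text{every }M\ge M_1\text{ is good for }c\}$$

is semialgebraic. It is finite for generic $c$, by Proposition 2 and Lemma 4. Lemma 10 provides $M\in K$ with $M(c)>M_0(c)$ for generic $c$.

Let $\rho(c)$ be half the supremum of the trapping constants for $M(c)$. It is a trapping constant and is semialgebraic in $c$. Applying Lemma 10 to $15/\rho^5$ provides $\eta\in K$ with $0<\eta(c)\le\rho(c)^5/15$ for generic $c$. With these choices Proposition 5 applies.

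By (13), in the variable $x$ the vector field (9) is a polynomial over $K$ divided by a power of $r^2(1+r^2)(1+r^4)$. Multiply it by a higher power of this expression. The result is polynomial in $x$ and vanishes on the null set $r=0$, whose points are therefore stationary.

Each forward trajectory of (9) stays in a compact subset of $\{r>0\}$, because $y$ is bounded. On such a set the multiplier lies between positive constants. It therefore only reparameterises time, and preserves limits and sinks.

Finally, undo the change of variable in Lemma 9, and multiply by the square of a common denominator of the coefficients in $K$. The resulting flow is polynomial in $(x,c)$ and solves $S$. □

The hypothesis $m\ge2$ cannot be dropped. The middle root of a monic cubic $q$ with three distinct real roots is given by $q=0$ and $dq/dx<0$, so this problem is 1-basic. However, a polynomial in $x$ and the coefficients which vanishes at the middle root also vanishes at the outer roots. On the line, trajectories cannot cross these equilibria.

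Inequalities can be traded for one extra variable, an idea which goes back to Motzkin [14].

**Corollary 11** (*One auxiliary variable*). *For every problem $S\subset\mathbb{R}^m\times\mathbb{R}^d$, $m\ge1$, there is a problem $\tilde S\subset\mathbb{R}^{m+1}\times\mathbb{R}^d$ which is solved by a polynomial flow and whose fibre $\tilde S_c$ projects onto $S_c$ for generic $c$.*

**Proof.** Since $S$ has dimension $d$, there are non-zero polynomials $q_i(x_i,c)$, $i=1,\dots,m$, vanishing on $S$. Write $S$ as a finite union of sets $\{h_k=0,\ g_{k1}>0,\dots,g_{kl}>0\}$. Over the algebraic closure of $K$, let $W$ be the union of the finite sets

$$\{(x,z):\ h_k=0,\ q_i=0\text{ for all }i,\ z_j^2g_{kj}=1\text{ for all }j\}.$$

For generic $c$, the real points of $W$ project onto $S_c$.

Choose a real linear form $\zeta(x,z)$ which is injective on $W$. On $W$, each $z_j$ is a polynomial in $\zeta$ over $K$, by the interpolation principle in Appendix A. Hence the real points of the image of $W$ under $(x,z)\mapsto(x,\zeta)$ come from real points of $W$. They form a 0-basic problem $\tilde S$, and Theorem 8 applies. □

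## 4. Principal, minor and interior components

Let $n\ge2$ and fix a non-empty open interval $\Lambda$, such as $\mathbb{R}$ or $(0,\infty)$. Let $\mathscr S$ be the set of symmetric $n\times n$ matrices with spectrum in $\Lambda$. If $C\in\mathscr S$ has distinct eigenvalues $\lambda_1<\dots<\lambda_n$, let $v_1,\dots,v_n$ be corresponding unit eigenvectors. For a non-empty index set $J=\{j_1<\dots<j_p\}$, define the problem $S^J$ on this class of matrices by

$$S^J_C=\{[\pm v_{j_1},\dots,\pm v_{j_p}]\}\subset\mathbb{R}^{n\times p}.$$

Call a set of integers *unbroken* if it is empty or consists of consecutive integers, and *scattered* if it contains no two consecutive integers. Call $J$ *admissible* if its complement in $\{1,\dots,n\}$ is unbroken or scattered.

**Theorem 12** (*Extractable components*). *The following are equivalent.*

1. *$S^J$ is solved by a polynomial flow on $\mathbb{R}^{n\times p}$.*
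2. *$S^J$ is solved by a flow whose right-hand side is real analytic on $\mathbb{R}^{n\times p}\times\mathscr S$.*
3. *$J$ is admissible.*

*If $n\ge2p+2$, these conditions hold if and only if $J$ consists of the $k$ smallest and the $p-k$ largest indices for some $0\le k\le p$.*

The negative part rests on the following lemma. Given an orthogonal matrix $Q$ and $\ell\in\Lambda^n$, write $C(\ell)=Q\operatorname{diag}\{\ell\}Q^{\mathrm T}$, and let $V_Q$ consist of the columns of $Q$ indexed by $J$.

**Lemma 13** (*Four curves*). *Let $J$ not be admissible. There are an index set $J'\ne J$ and four curves $\ell(\tau)$ in $\Lambda^n$ with the following properties, each understood for all sufficiently small $\tau>0$.*

1. *For every $Q$, $V_Q\in S^J_{C(\ell)}$ on the first three curves and $V_Q\in S^{J'}_{C(\ell)}$ on the fourth.*
2. *A real analytic function on $\Lambda^n$ which is not identically zero has a constant non-zero sign on each curve, and the product of the four signs is $+1$.*

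**Proof.** The complement of $J$ consists of at least two maximal runs of consecutive integers, one of which has length at least two. Up to reversing the order, it therefore contains indices $a,b,b+1$ such that $b\ge a+2$ and $a+1,\dots,b-1\in J$.

Choose a non-decreasing $\ell^0\in\Lambda^n$ with $\ell^0_a=\dots=\ell^0_{b+1}$ and no other coincidences. Choose positive weights $\omega_1,\dots,\omega_n$, linearly independent over the rationals, with

$$\omega_{a+1}>\dots>\omega_{b-1}>\max\{\omega_a,\omega_b,\omega_{b+1}\}.$$

The curves are $\ell_i=\ell_i^0+\sigma_i\tau^{\omega_i}$. Here $\sigma_i=1$, except that $(\sigma_a,\sigma_b,\sigma_{b+1})$ takes in turn the values

$$(-,+,+),\qquad(+,-,+),\qquad(+,+,-),\qquad(-,-,-).\tag{14}$$

The numbers $\ell_{a+1}<\dots<\ell_{b-1}$ are closer to $\ell_a^0$ than are $\ell_a,\ell_b,\ell_{b+1}$. On the first three curves exactly one of the latter lies below them, so $\ell_j$ is the $j$th smallest entry for every $j\in J$. On the fourth curve all three lie below them, so the ranks of $\ell_{a+1},\dots,\ell_{b-1}$ increase by two. This proves the first assertion.

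In the Taylor series at $\ell^0$ of a non-zero analytic function, there is a unique non-zero term $\beta(\ell-\ell^0)^\alpha$ of least weight $\omega\cdot\alpha$. On each curve the function equals $\beta\sigma^\alpha\tau^{\omega\cdot\alpha}(1+o(1))$. The entrywise product of the four sign vectors (14) is $(+,+,+)$, so the product of the four values of $\sigma^\alpha$ is $1$. □

The next result allows the limiting state to be any analytic function of the selected eigenvectors and of $C$. Write $\mathrm{St}=\{V\in\mathbb{R}^{n\times p}:V^{\mathrm T}V=I\}$.

**Proposition 14** (*Spurious sinks*). *Let $J$ not be admissible and let $m$ be arbitrary. Let $f:\mathbb{R}^m\times\mathscr S\to\mathbb{R}^m$ and $Z:\mathrm{St}\times\mathscr S\to\mathbb{R}^m$ be real analytic. Suppose that, for generic $C$, the point $Z(V,C)$ is a sink of $f(\cdot,C)$ for every $V\in S^J_C$. Then there are $J'\ne J$ and a non-empty open set of matrices $C$ for which $Z(V,C)$ is a sink for some $V\in S^{J'}_C$.*

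**Proof.** Let the hypothesis hold outside the zero set of the non-zero polynomial $\Delta$. Choose $Q$ so that $\Delta(C(\ell))$ is not identically zero. This is a non-empty open condition on $Q$.

The analytic function $f(Z(V_Q,C(\ell)),C(\ell))$ vanishes on an open set of increasing $\ell$, hence on all of $\Lambda^n$. The Hurwitz determinants of this equilibrium are analytic in $\ell$. By Lemma 13, $\Delta$ is non-zero on the four curves, so the determinants are positive on the first three. They are therefore positive on the fourth.

Thus $Z(V_Q,C(\ell))$ is a sink at a point where $V_Q\in S^{J'}_{C(\ell)}$. This persists under small changes of $Q$ and $\ell$, and these changes sweep out an open set of matrices. □

For example, with $\Lambda=(-\infty,\mu)$, the proposition covers the column lengths $\sqrt{N_{ii}(1-\lambda_{j_i}/\mu)}$ used by (2). It also covers any number of additional variables which converge to the selected eigenvalues or to zero.

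**Proof of Theorem 12.** Clearly condition 1 implies condition 2. Proposition 14 with $Z(V,C)=V$ shows that condition 2 implies condition 3, since a sink outside $S^J_C$ contradicts Definition 6.

Let $J$ be admissible. By Theorem 8 it suffices to show that $S^J$ is $np$-basic. For $X=[x_1,\dots,x_p]$, put $\alpha_i=x_i^{\mathrm T}Cx_i$ and impose

$$X^{\mathrm T}X=I,\qquad Cx_i=\alpha_ix_i,\qquad\alpha_1<\dots<\alpha_p.$$

Let $q(s)$ be the quotient on dividing $\det(sI-C)$ by $\prod_i(s-\alpha_i)$. Its coefficients are polynomial in $(X,C)$, and its roots $\beta_1,\dots,\beta_{n-p}$ are the omitted eigenvalues. It remains to prescribe how many of them lie in each of the $p+1$ intervals into which the $\alpha_i$ divide the line.

Suppose the complement of $J$ is unbroken, so that all $\beta_k$ must lie in one specified interval. Finitely many real numbers are all positive if and only if their elementary symmetric functions are all positive. Hence each finite endpoint $\alpha_i$ of the interval costs $n-p$ polynomial inequalities. The total is $n-1$ if $p=1$, and at most $p-1+2(n-p)\le np$ if $p\ge2$.

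Suppose the complement is scattered, so that $n-p$ specified intervals must contain one root each. The signs of $q(\alpha_1),\dots,q(\alpha_p)$ determine the parity of the number of roots in every interval. Since there are only $n-p$ roots, odd parity in the specified intervals forces the required distribution. This uses $2p-1\le np$ inequalities in all.

Finally, a scattered complement has $n-p\le(n+1)/2$ elements, which is impossible if $n\ge2p+2$. □

For $p=1$, the impossibility does not depend on requiring both signs of the eigenvector to be sinks. Suppose only that one of them is a sink for generic $C$, and let $Q$ range over the connected group $SO(n)$. The product $\|f(V_Q,C(\ell))\|^2\|f(-V_Q,C(\ell))\|^2$ vanishes on an open set of $(Q,\ell)$. So one factor vanishes identically, and hence both do, as is seen by reversing two columns of $Q$.

For almost every $Q$, each Hurwitz determinant has the same leading exponent $\alpha$ at $V_Q$ as at $-V_Q$. One sign gives a sink on two of the first three curves, so each $\sigma^\alpha$ agrees on those two curves, and hence also on the other two. The sign which gives a sink on the remaining curve among the first three therefore gives a spurious sink on the fourth.

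Some restriction on the lengths of the columns is essential, because a length can serve as an auxiliary variable.

**Corollary 15** (*Unnormalised eigenvectors*). *Let $\gamma(C)=\sum_{i<j}(\lambda_j-\lambda_i)$. For every $J$, the problem with fibres $\sqrt{\gamma(C)}\,S^J_C$ is solved by a polynomial flow on $\mathbb{R}^{n\times p}$.*

**Proof.** One has $\gamma=\sum_j(2j-n-1)\lambda_j$. This linear form takes distinct values on the $n!$ orderings of the eigenvalues of the generic matrix. Let $\Psi\in K[s]$ have these values as its roots. By interpolation, there are $R_1,\dots,R_n\in K[s]$ which recover the ordering from the value. With $s=\|x_1\|^2$, the problem is generically described by

$$X^{\mathrm T}X=sI,\qquad\Psi(s)=0,\qquad Cx_i=R_{j_i}(s)x_i,\qquad R_1(s)<\dots<R_n(s).$$

It is therefore $(n-1)$-basic. □

Invariant subspaces, represented by their orthogonal projectors, can be classified in the same way.

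**Corollary 16** (*Invariant subspaces*). *Let $1\le p<n$. The problem whose only solution is $\sum_{j\in J}v_jv_j^{\mathrm T}$ is solved by a polynomial flow on the space of symmetric matrices if and only if $J$ or its complement is an initial segment $\{1,\dots,k\}$, the pair $\{1,n\}$, or the set of odd indices.*

**Proof.** Apply Proposition 14 to $J$ with $Z=VV^{\mathrm T}$, and to its complement with $Z=I-VV^{\mathrm T}$. If a flow exists, each of the two sets is thus unbroken or scattered. If both are unbroken, one is an initial segment. If both are scattered, they are the odd and even indices. If one is unbroken and the other scattered, the scattered one is contained in $\{1,n\}$.

For the converse, the substitution $P\mapsto I-P$ allows $J$ itself to be taken from the list. Impose $P^2=P$, $PC=CP$ and $\operatorname{tr}P=p$. Let $\alpha_i$ and $\beta_k$ be the eigenvalues of $C$ on the range and kernel of $P$. Their power sums are $\operatorname{tr}(C^lP)$ and $\operatorname{tr}(C^l(I-P))$. Hence every polynomial which is symmetric in each list separately is a polynomial in $(P,C)$.

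Let $\pi(s)=\det(sI-C)$, so that $(d\pi/ds)(\lambda_j)$ has sign $(-1)^{n-j}$. The three cases are characterised by the positivity of all the numbers

$$\beta_k-\alpha_i,\qquad(\beta_k-\alpha_1)(\alpha_2-\beta_k),\qquad(-1)^{n-1}\frac{d\pi}{ds}(\alpha_i),$$

respectively. Taking elementary symmetric functions gives $p(n-p)$, $n-2$ or $p$ polynomial inequalities. None of these numbers exceeds the dimension $n(n+1)/2$, so Theorem 8 applies. □

## 5. Connection with gradient flows

The flow (2) was obtained in [12] from a polynomial cost function. This section gives two limitations of that method. The first requires no assumption on Hessians or convergence rates.

**Proposition 17** (*Minimum principles*). *If $J$ is not admissible, there is no real analytic function $\Phi$ on $\mathrm{St}\times\mathscr S$ such that $S^J_C$ is the set of global minimisers of $\Phi(\cdot,C)$ for generic $C$.*

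**Proof.** Choose $Q$ as in the proof of Proposition 14. Let $V'$ be the matrix of columns of $Q$ which belongs to $S^J_{C(\ell)}$ on the fourth curve of Lemma 13. It differs from $V_Q$ by more than signs. The analytic function $\Phi(V',C(\ell))-\Phi(V_Q,C(\ell))$ would be positive on the first three curves and negative on the fourth, contrary to Lemma 13. □

If the complement of $J$ is unbroken, the weighted Rayleigh quotient $\operatorname{tr}(CVNV^{\mathrm T})$ is such a function, for a diagonal $N$ with distinct non-zero entries of suitable signs [6,8]. Thus, for $n\ge2p+2$, this classical cost already selects every set $S^J_C$ which an analytic cost can select.

The second limitation explains why Section 2 uses a multivalued cost. It is known that an individual globally stable polynomial vector field can lack a polynomial Lyapunov function [2]. In the following example, no choice of gradient flow solves the problem.

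**Proposition 18** (*Gradient flows are weaker*). *There is a problem in $\mathbb{R}^3\times\mathbb{R}^3$ which is solved by a polynomial flow, but not by the negative gradient flow of any cost $\Phi(x,c)$ polynomial in $(x,c)$, whatever smooth Riemannian metric is used for each $c$.*

**Proof.** Partition the eight sign patterns of $c\in\mathbb{R}^3$ into the five classes

$$(+,+,+),\quad(-,-,-),\quad(-,+,*),\quad(*,-,+),\quad(+,*,-),$$

where $*$ denotes either sign. For $c$ in the $j$th class, let the only solution be $a_j=(j,0,0)$. Each class is generically given by at most three inequalities. Lagrange interpolation in $x_1$ shows that the problem is 3-basic, so Theorem 8 provides a polynomial flow.

Suppose a gradient flow of $\Phi$ solves the problem. For generic $c$ in the $j$th class, a dense set of points flows to $a_j$, so $a_j$ is a global minimiser of $\Phi(\cdot,c)$. It is the only one. Indeed, every local minimiser of an analytic function is Lyapunov stable for the gradient flow. This is proved in [1] from the Łojasiewicz inequality, which holds for any smooth metric. A neighbourhood of a second minimiser could therefore not flow to $a_j$.

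Put $c_i=\sigma_i\tau^{\omega_i}$, with positive rationally independent weights and small $\tau>0$. Let $c^\alpha$ be the monomial of least weight whose coefficients $\beta_1,\dots,\beta_5$ in $\Phi(a_1,c),\dots,\Phi(a_5,c)$ are not all equal. If $\sigma$ is in the $j$th class, then $j$ minimises $\beta_j\sigma^\alpha$.

If $\sigma^\alpha$ took both signs on the $j$th class, $\beta_j$ would be both the smallest and the largest coefficient, which is impossible. Applied to the last three classes, this shows that every entry of $\alpha$ is even. But then $\sigma^\alpha=1$ throughout, so every $\beta_j$ is smallest, a contradiction. □

## 6. Conclusion

For semialgebraic problems with finitely many solutions in dimension $m\ge2$, the Routh–Hurwitz inequalities are the only obstruction to a polynomial flow which, for generic data, converges almost globally to exponentially stable solutions. This determines which lists of unit eigenvectors and which spectral projectors such flows can find. Principal and minor components are on an equal footing in this classification. For $n\ge2p+2$, any selection other than these and their mixtures requires the limit to carry information which is not an analytic function of the selected eigenvectors and the matrix. The least degree of a solving flow, and the power of flows with degenerate stable equilibria, have not been determined here.

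## Appendix A. Moving the solutions onto a circle

Let $\bar K$ be the algebraic closure of $K$. The following interpolation principle is used repeatedly. If a finite set $W\subset\bar K^k$ is invariant under the Galois group of $\bar K$ over $K$, then every equivariant function $W\to\bar K$ is the restriction of a polynomial over $K$. To see this, interpolate over a finite Galois extension and average over its Galois group. In particular, if a polynomial over $K$ is injective on $W$, every equivariant function on $W$ is a polynomial in it.

**Proof of Lemma 9.** Let $h,g_1,\dots,g_m$ be as in Definition 7. Since $S$ has dimension $d$, there are non-zero polynomials $q_i(x_i,c)$ vanishing on $S$. The common zeros of $h,q_1,\dots,q_m$ form a finite invariant set $W\subset\bar K^m$. It is non-empty because $\mathscr C$ has interior points.

After a real linear change of variables, $x_1$ is injective on $W$. Denote its value at a point of $W$ by $t$. After a real translation, $t\tilde t\ne\pm1$ for any two such values, equal or not.

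Now make three changes of variable, each of which is polynomial over $K$ with polynomial inverse.

1. Subtract polynomials in $x_1$ from $x_2,\dots,x_m$, so that these coordinates vanish on $W$.
2. Add a polynomial in $x_1$ to $x_2$, so that $x_2=2t/(1+t^2)$ on $W$. This function is injective on $W$ because $t\tilde t\ne1$.
3. Add a polynomial in $x_2$ to $x_1$, so that $x_1=(1-t^2)/(1+t^2)$ on $W$.

The set $W$ now lies on the circle $x_1^2+x_2^2=1$ in the first coordinate plane. It contains no antipodal pair, because $t\tilde t\ne-1$.

Let

$$\chi=\prod_{(a,b)\in W}(ax_2-bx_1),$$

multiplied, if its degree is odd, by a real linear form not proportional to any of these factors. Then $\chi$ is a form over $K$ of even degree without repeated factors. Its zero set $W'$ on the circle consists of $W$, $-W$ and at most one further antipodal pair.

Redefine the $g_i$ by interpolation on $W'$. On $W$, keep each non-zero value and replace each zero value by $-1$. On $-W$, put $g_m(-x)=g_m(x)$. Set all remaining values equal to $-1$. In particular, $g_1=-1$ on $W'\setminus W$, since $m\ge2$. As $g_m$ is even on $W'$, it may be replaced by its even part, and then made homogeneous by multiplying its terms by powers of $x_1^2+x_2^2$.

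All these properties are expressed by finitely many polynomial identities and non-vanishing conditions over $K$. They therefore remain true when a generic $c$ is substituted. For such $c$, the zeros of $\chi(\theta)$ are simple and no $g_i$ vanishes at them, which is A1. The accepted zeros are exactly the real points of $W$ at which the original inequalities hold, that is, the points of $S_c$. Since $S_c$ is non-empty, A2 holds as well. □

## References

[1] P.-A. Absil, K. Kurdyka, On the stable equilibrium points of gradient systems, Systems Control Lett. 55 (2006) 573–577.

[2] A.A. Ahmadi, M. Krstic, P.A. Parrilo, A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function, in: Proceedings of the 50th IEEE Conference on Decision and Control, 2011.

[3] C. Andradas, L. Bröcker, J.M. Ruiz, Constructible Sets in Real Geometry, Springer, Berlin, 1996.

[4] J. Bochnak, M. Coste, M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

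[5] O. Bournez, M.L. Campagnolo, D.S. Graça, E. Hainry, Polynomial differential equations compute all real computable functions on computable compact intervals, J. Complexity 23 (2007) 317–335.

[6] R.W. Brockett, Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems, Linear Algebra Appl. 146 (1991) 79–91.

[7] F.R. Gantmacher, The Theory of Matrices, vol. 2, Chelsea, New York, 1959.

[8] U. Helmke, J.B. Moore, Optimization and Dynamical Systems, Springer, Berlin, 1994.

[9] M. Hemery, F. Fages, Algebraic biochemistry: a framework for analog online computation in cells, arXiv:2206.09624, 2022.

[10] J.-G. Liu, Z. Liu, Convergence of Oja's online principal component flow, arXiv:2202.11308, 2022.

[11] S. Łojasiewicz, Sur les trajectoires du gradient d'une fonction analytique, Seminari di Geometria, Bologna, 1983, pp. 115–117.

[12] J.H. Manton, U. Helmke, I.M.Y. Mareels, A dual purpose principal and minor component flow, Systems Control Lett. 54 (2005) 759–769.

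[13] C. McMullen, Families of rational maps and iterative root-finding algorithms, Ann. of Math. 125 (1987) 467–493.

[14] T.S. Motzkin, The real solution set of a system of algebraic inequalities is the projection of a hypersurface in one more dimension, in: Inequalities II, Academic Press, New York, 1970, pp. 251–254.

[15] S.P. Novikov, Multivalued functions and functionals. An analogue of the Morse theory, Soviet Math. Dokl. 24 (1981) 222–226.

[16] E. Oja, A simplified neuron model as a principal component analyzer, J. Math. Biol. 15 (1982) 267–273.

[17] I. Panageas, G. Piliouras, Gradient descent only converges to minimizers: non-isolated critical points and invariant regions, in: Proceedings of Innovations in Theoretical Computer Science, 2017.

[18] E. Shen, Rayleigh-residual flow I: normal matrices, arXiv:2609.24901, 2026.

[19] M. Shub, Global Stability of Dynamical Systems, Springer, New York, 1987.

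[20] M. Shub, S. Smale, On the existence of generally convergent algorithms, J. Complexity 2 (1986) 2–11.

[21] S. Yoshizawa, U. Helmke, K. Starkov, Convergence analysis for principal component flows, Int. J. Appl. Math. Comput. Sci. 11 (2001) 223–236.
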